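# Lower Bounds for Inexact Inverse Iteration with a Rank-One Tuned Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the number of inner MINRES iterations needed, in exact arithmetic, by inexact inverse iteration with the rank-one tuned preconditioner of Freitag and Spence. We show that tuning can cause the growth it was designed to remove. We construct sparse symmetric positive definite matrices whose incomplete Cholesky factorisation drops one arbitrarily small entry. For a suitable fixed shift and an open set of starting vectors, accuracy $tol$ costs $O(\log(1/tol))$ inner iterations without tuning and order $\log^2(1/tol)$ with tuning, provided the dimension exceeds a multiple of $\log(1/tol)$. Every tuned preconditioner in the run is positive definite.

We also find the sharp dependence on the size of the update. Suppose the shift is close to a simple eigenvalue, and the untuned preconditioned spectrum lies, apart from a bounded number of outliers, in a positive interval with Chebyshev convergence factor $e^{-g}$. Then an update which multiplies the determinant of the preconditioner by $\omega>1$ adds $\frac32g^{-1}\log\omega$ to the iteration bound, and $\frac32$ cannot be reduced. For Rayleigh quotient shifts and a decreasing tolerance we give a tridiagonal problem on which tuning asymptotically saves exactly one third of the inner iterations and ties with the method of Simoncini and Eldén.

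**Key words.** Inexact inverse iteration, tuned preconditioner, MINRES, lower bounds.

**AMS subject classifications.** Primary 65F15, Secondary 65F10.

## 1 Introduction

We consider a simple eigenpair $(\lambda_1,x_1)$ of a Hermitian positive definite matrix $A$, and the cost of approximating it by inverse iteration when the systems

$$(A-\sigma I)y=x \tag{1}$$

are solved by preconditioned MINRES. Let $A=P+E$, where $P=LL^*$ is, for example, an incomplete Cholesky factorisation. The usual bound on the number of inner iterations increases as the outer iteration converges [2]. Freitag & Spence [6] replace $P$ at each outer step by the tuned preconditioner

$$\mathbb P=P+\frac{uu^*}{d},\qquad u=Ex,\quad d=x^*Ex, \tag{2}$$

which satisfies $\mathbb Px=Ax$. It is positive definite exactly when

$$\omega:=1+\frac{u^*P^{-1}u}{d}=\frac{\det\mathbb P}{\det P}$$

is positive. For a fixed shift, [6, Theorem 3.1] states an inner iteration bound which is independent of the outer step. For large $\omega$, the condition number estimate [6, (53)] allows this bound to increase by the factor $\sqrt\omega$. The meaning of the case $d=0$, $u\ne0$ is left open in [6, Section 3.1].

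Inner solves with tuning have since been analysed by Xue & Elman [11], Jia [7] and Freitag, Kürschner & Pestana [5]. These analyses, like those in [2] and [6], are concerned with conditions and iteration numbers that suffice for convergence. Formula (2) is also the symmetric rank-one update of quasi-Newton methods, where small denominators are a familiar difficulty [4]. Our aim is to determine what they cost, by proving lower bounds along whole runs of the algorithm.

We shall show that the factor $\sqrt\omega$ can be replaced by an additive term $\frac32g^{-1}\log\omega$, and by no smaller multiple of $\log\omega$. If $x_1^*Ex_1=0$, then $\omega$ can be inversely proportional to the outer error. Under the spectral assumptions of Theorem 4.1, the tuned count then grows almost $\frac32$ times as fast as the *upper* bound for the untuned count. In Theorem 4.2 the untuned count does not grow at all. So positive definiteness at every step is not enough for the conclusion of [6, Theorem 3.1], however small $\|E\|$ is. There is no conflict with analyses which assume $x_1^*Ex_1\neq0$.

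Section 2 describes the algorithm and collects some polynomial inequalities. In Section 3 we prove the upper bound, and in Section 4 the lower bounds for fixed shifts. Section 5 compares the standard preconditioner, the tuned preconditioner and the method of Simoncini & Eldén [10] for Rayleigh quotient shifts. Section 6 gives a summary.

Arithmetic is exact and $\|\cdot\|$ is the 2-norm. Since MINRES terminates on a finite matrix, we also allow $A$ and $L$ to be bounded, boundedly invertible operators on $\ell^2$. The letters $c,C$ denote positive constants independent of the dimension and the outer step, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Inexact inverse iteration

**Algorithm 2.1** (Inexact inverse iteration). *Given a unit vector $x^{(0)}$, for $i=0,1,2,\dots$*

1. *select a shift $\sigma^{(i)}$ and a tolerance $\tau^{(i)}$;*
2. *find $y^{(i)}$ whose residual $f^{(i)}=x^{(i)}-(A-\sigma^{(i)}I)y^{(i)}$ has norm at most $\tau^{(i)}$;*
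3. *set $x^{(i+1)}=y^{(i)}/\|y^{(i)}\|$.*

We omit the superscripts when discussing one step, and write

$$B=A-\sigma I,\quad \delta=|\lambda_1-\sigma|,\quad \theta=\sin\angle(x,x_1),\quad r=Ax-(x^*Ax)x.$$

Eigenvectors of $A$ have unit norm. For small $\theta$ we have $\|r\|\asymp\theta$ (see [9]). A *decreasing tolerance* means $\tau=C_1\|r\|$ with a fixed $C_1>0$.

### 2.1 The inner iteration

Let $MM^*$ be the preconditioner and $G=(MM^*)^{-1}$. MINRES is applied, with zero starting guess, to the system with matrix $M^{-1}BM^{-*}$ and right hand side $b=M^{-1}x$. After $k$ steps

$$y\in\operatorname{span}\{(GB)^jGx:\ 0\le j<k\},\qquad f=p(BG)x, \tag{3}$$

where the real polynomial $p$ minimises

$$\rho_k=\|M^{-1}f\|=\|p(M^{-1}BM^{-*})b\|$$

subject to $\deg p\le k$ and $p(0)=1$.

The iteration may be stopped at the first $k$ with $\|f\|\le\tau$ or, as in [6], at the first $k$ with $\|M\|\rho_k\le\tau$. The second test implies the first. We prove upper bounds for the second, and our lower bounds use only the first, so all results hold for both.

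Put $S=L^{-1}BL^{-*}$, and let $\Delta$ be the distance from $\sigma$ to the spectrum of $A$ with $\lambda_1$ removed. Our basic assumption is as follows.

**(H)** *Apart from at most $m$ eigenvalues, counted with multiplicity, the spectrum of $S$ lies in $J=[\alpha,\beta]$, where $0<\alpha<\beta$. Moreover $0<\delta\le\min\{\Delta,\alpha\lambda_1/2\}$.*

In the setting of [6, Theorem 2.2], $m=1$ and $\beta/\alpha$ is the reduced condition number. Larger values of $m$ allow interior eigenvalues. We define

$$g=\log\frac{\sqrt\beta+\sqrt\alpha}{\sqrt\beta-\sqrt\alpha},\qquad \|p\|_J=\max_{t\in J}|p(t)|.$$

### 2.2 Polynomial inequalities

We use three classical facts about a real polynomial $p$ of degree at most $k$ (see [3]).

- Markov's inequality: $\|p'\|_J\le2k^2\|p\|_J/(\beta-\alpha)$.
- Chebyshev's inequality: at real points outside $J$, $|p|$ is at most $\|p\|_J$ times the modulus of the Chebyshev polynomial $T_k$ transplanted to $J$.
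- Remez's inequality: if $|p|\le1$ on $J$ outside a set of measure $\vartheta\le(\beta-\alpha)/2$, then $\|p\|_J\le e^{Ck\sqrt\vartheta}$, where $C$ depends only on $J$.

**Lemma 2.1.** *Let $k\ge1$ and $\deg p\le k$.*

*(a) There is a polynomial $q_k$ of degree $k$, with all zeros in $J$, such that $q_k(0)=1$ and $\|q_k\|_J\le2e^{-gk}$.*

*(b) If $p(0)=1$ and $|p(\xi)|\le\frac12$ for a real $\xi$ with $|\xi|\le\min\{\alpha/2,1/k\}$, then $\|p\|_J\ge ce^{-gk}/(k^2|\xi|)$.*

*(c) We have $\|p\|_J^2\le(2k+1)\int p^2\,d\nu$ if $\nu$ is the arcsine probability measure on $J$, and $\|p\|_J^2\le(k+1)^3\int p^2\,d\nu$ if it is the semicircle probability measure.*

*Proof.* For (a), normalise the Chebyshev polynomial at zero. For (b), there is a $t$ between $0$ and $\xi$ with $|p'(t)|\ge1/(2|\xi|)$, while the inequalities of Chebyshev and Markov give

$$|p'(t)|\le e^{(g+C|\xi|)k}\|p'\|_J\le Ck^2e^{gk}\|p\|_J.$$

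For (c), expand $p$ in Chebyshev polynomials of the first or second kind. Then use the Cauchy–Schwarz inequality with $|T_j|\le1$ or $|U_j|\le j+1$. $\square$

We also set $q_0=1$.

## 3 An upper bound for the tuned preconditioner

Assume $d\ne0$ and $\omega>0$, and write $\omega_+=\max\{\omega,1\}$. With $v=L^{-1}u$, the tuned factor of [6] is

$$\mathbb L=LR,\qquad R=I+(\sqrt\omega-1)\frac{vv^*}{v^*v},$$

so that $\mathbb L\mathbb L^*=\mathbb P$. Put

$$\mathbb S=\mathbb L^{-1}B\mathbb L^{-*}=R^{-1}SR^{-1},\qquad b=\mathbb L^{-1}x,\qquad r_1=(A-\lambda_1I)x.$$

The tuning condition gives $\mathbb L^*x=\lambda_1b+\mathbb L^{-1}r_1$. Also $\mathbb S\mathbb L^*x=(\lambda_1-\sigma)b+\mathbb L^{-1}r_1$. Hence

$$\big(\lambda_1\mathbb S-(\lambda_1-\sigma)I\big)b=(I-\mathbb S)\mathbb L^{-1}r_1, \tag{4}$$

which is a form of the identity in the proof of [6, Lemma 3.1].

In this section the constants depend only on $m$, $J$, a lower bound for $\Delta$ and upper bounds for $\|A^{\pm1}\|$ and $\|P^{\pm1}\|$. In particular they do not depend on $\delta$, $\tau$ or $\omega$.

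**Lemma 3.1.** *Assume (H). Then $\mathbb S$ has at most $m+2$ eigenvalues $\xi_j$ outside $J$, and no other spectrum there. If $\Pi$ is its spectral projector for $J$, then*

$$\prod_j\Big(1+\frac\beta{|\xi_j|}\Big)\le\frac{C\omega_+}{\delta},\qquad \|\Pi b\|\le C\theta. \tag{5}$$

*Proof.* The quadratic forms of $\mathbb S$ and $S$ agree on the hyperplane $v^\perp$. By the minimax principle, at most one outlier is added on each side of $J$.

The modulus of a product of $l\ge1$ eigenvalues of $\mathbb S^{-1}=RL^*B^{-1}LR$ is at most the norm of its $l$th exterior power. This norm is submultiplicative. It is at most $\omega_+^{1/2}$ for $R$ and at most $\delta^{-1}\Delta^{1-l}$ for $B^{-1}$. So each such product is at most $\omega_+\|P\|^l\delta^{-1}\Delta^{1-l}$. Expanding the product in (5) gives the first estimate.

For $t\in J$ we have $|\lambda_1t-(\lambda_1-\sigma)|\ge\alpha\lambda_1/2$, so (4) gives $\|\Pi b\|\le C\|\Pi\mathbb L^{-1}r_1\|$. Note that $\|r_1\|\le\|A\|\theta$. If $\omega\ge1$, then $\|\mathbb L^{-1}\|\le\|L^{-1}\|$ and we are done. If $\omega<1$, then $\|\mathbb L\|\le\|L\|$. Since $\mathbb L^{-1}=\mathbb S\mathbb L^*B^{-1}$ and $r_1\perp x_1$, we get $\|\Pi\mathbb L^{-1}r_1\|\le\beta\|L\|\|r_1\|/\Delta$. $\square$

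**Theorem 3.1** (Upper bounds). *Assume (H), and let $\log^+=\max\{\log,0\}$. With the standard preconditioner the number of inner iterations satisfies*

$$k\le\frac1g\log^+\frac1{\delta\tau}+C. \tag{6}$$

*With a positive definite tuned preconditioner (2) it satisfies*

$$k\le\frac1g\log^+\frac{\theta\,\omega_+^{3/2}}{\delta\tau}+C. \tag{7}$$

*Proof.* We place zeros at the outliers, as in [1]. For $k\ge m+2$, the polynomial $q_{k-m-2}(t)\prod_j(1-t/\xi_j)$ and (5) give

$$\rho_k\le C\theta\,\omega_+\delta^{-1}e^{-gk}.$$

Since $\|\mathbb L\|\le\omega_+^{1/2}\|L\|$, this proves (7). For (6), take $R=I$ and use $\|\Pi b\|\le\|L^{-1}\|$. $\square$

Bound (6) is of the type proved in [2].

**Remark 3.1.** For a fixed shift and a decreasing tolerance the two bounds read

$$k\le g^{-1}\log(1/\theta)+C,\qquad k\le\tfrac32g^{-1}\log\omega_++C, \tag{8}$$

where $C$ now also depends on $\delta$ and $C_1$. If $x_1^*Ex_1\ne0$, then $\omega$ is bounded above near $x_1$. The tuned count is then bounded whenever $\mathbb P$ is positive definite, even if $\mathbb P$ tends to a singular matrix.

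## 4 Lower bounds for fixed shifts

From now on all data are real. In this section we use a decreasing tolerance, put $u_*=Ex_1$, and assume the following.

**(D)** *The spectrum of $A$ consists of simple eigenvalues $\lambda_1<\lambda_2$ and a subset of $[\lambda_3,\infty)$, where $\lambda_3>\lambda_2$. The first two eigenvectors satisfy $x_1^*u_*=0$ and $x_2^*u_*\neq0$. The shift satisfies $0<\delta\le\min\{\lambda_1/2,(\lambda_2-\lambda_1)/5\}$.*

Choose the sign of $x_2$ so that $x_2^*u_*>0$. Let $\mathcal K_\pm$ consist of the unit vectors which, up to an overall sign, have the form

$$x=\sqrt{1-\theta^2}\,x_1\pm\theta z,\qquad z=\frac{x_2+w}{\|x_2+w\|},$$

with $w\perp x_1,x_2$, $\|w\|\le\varepsilon$ and $0<\theta\le\theta_0$.

"For small parameters" will mean that $\varepsilon$, then $C_1$, then $\theta_0$ are chosen sufficiently small. Constants may now depend on the quantities in (D) and, except in Lemma 4.1, on $\sigma$. Those in upper bounds for $k$ may also depend on $C_1$.

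### 4.1 The outer iteration

**Lemma 4.1.** *Assume (D). For small parameters, which may be chosen independently of $\sigma$, the following hold.*

*(a) On $\mathcal K_+$ we have $d\asymp\theta$ and $\omega\asymp1/\theta$. On $\mathcal K_-$ we have $\omega<0$.*

*(b) Any step of Algorithm 2.1 maps $\mathcal K_\pm$ into $\mathcal K_\pm$ if $\sigma<\lambda_1$, and into $\mathcal K_\mp$ if $\sigma>\lambda_1$. The new error $\theta'$ satisfies*

$$\frac{\delta}{2(\lambda_2-\sigma)}\le\frac{\theta'}{\theta}\le\frac{2\delta}{\lambda_2-\sigma}\le\frac12. \tag{9}$$

*Proof.* We have $u=u_*+O(\theta)$ and $d=\pm2\theta\,(x_2^*u_*+O(\varepsilon+\theta))$, which gives (a).

Since $\|f\|\le C_1\|A\|\theta$, we can write $x-f=c_1x_1+c_2(x_2+\tilde w)$, where $\tilde w\perp x_1,x_2$ and

$$c_1=1+O(\theta),\qquad c_2=\pm\theta(1+O(\varepsilon+C_1)),\qquad\|\tilde w\|\le\varepsilon+O(C_1).$$

Therefore

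$$(\lambda_1-\sigma)y=c_1x_1+c_2\frac{\lambda_1-\sigma}{\lambda_2-\sigma}\big(x_2+(\lambda_2-\sigma)B^{-1}\tilde w\big).$$

The last vector in brackets satisfies $\|(\lambda_2-\sigma)B^{-1}\tilde w\|\le(\lambda_2/\lambda_3)\|\tilde w\|\le\varepsilon$ for small $C_1$. This proves (b). $\square$

**Corollary 4.1.** *Assume (D), take small parameters and start in $\mathcal K_+\cup\mathcal K_-$. For a fixed shift $\sigma>\lambda_1$, and also for Rayleigh quotient shifts, the matrix (2) is indefinite at every second iterate, whichever solver is used to meet the tolerance.*

For $\sigma<\lambda_1$ and $x^{(0)}\in\mathcal K_+$, every tuned preconditioner is positive definite and the outer convergence is linear. We now count the inner iterations in this case.

### 4.2 The inner iteration near a vanishing denominator

On $\mathcal K_+$ the number $d$ is small and positive, and

$$\theta\le Cd,\qquad u=u_*+O(d),\qquad\omega\asymp1/d. \tag{10}$$

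Fix $0<\eta<\frac14$ and put $K=2g^{-1}\log(1/d)$. A lower bound needs the right hand side to be spread over $J$. We express this by the condition

$$\|p(\mathbb S)b\|\ge\theta d^{\eta}\|p\|_J\qquad\text{whenever }\deg p\le K, \tag{11}$$

which is verified in two situations below.

**Lemma 4.2.** *Assume (H), (D) and $\sigma<\lambda_1$, and take small parameters. Let $x\in\mathcal K_+$ satisfy (11). If the $k$th tuned MINRES iterate has $\|f\|\le\tau$, then*

$$k\ge\big(\tfrac32-2\eta\big)g^{-1}\log(1/d). \tag{12}$$

*If also $k\le K$, its residual polynomial satisfies $\|p\|_J\le\frac12$.*

*Proof.* We may assume $k\le K$, since otherwise (12) is immediate.

*Step 1: tuning creates a small eigenvalue.* The operator $B$ is positive definite. The Rayleigh quotient of the pencil $(B,\mathbb P)$ at $B^{-1}u$ is at most $d/(u^*B^{-1}u)$. By Lemma 3.1, the bottom of the spectrum of $\mathbb S$ is therefore an eigenvalue $\xi_0$ with $0<\xi_0\le Cd$. The rest of the spectrum is at least $\delta/\|P\|$, because the forms of $\mathbb S$ and $S$ agree on a hyperplane.

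Let $B\varphi=\xi_0\mathbb P\varphi$ with $\|\varphi\|=1$. By (2), $\varphi-\xi_0B^{-1}P\varphi$ is a multiple of $B^{-1}u$. So, after a choice of sign,

$$\varphi=B^{-1}u_*/\|B^{-1}u_*\|+O(d).$$

Since $r_1=\theta(A-\lambda_1I)z$, it follows that

$$\varphi^*r_1=\theta\Big(\frac{\lambda_2-\lambda_1}{\lambda_2-\sigma}\,\frac{x_2^*u_*}{\|B^{-1}u_*\|}+O(\varepsilon+d)\Big).$$

The tuning condition gives $\varphi^*Bx=\xi_0\varphi^*Ax$, that is,

$$(\delta-\xi_0\lambda_1)\varphi^*x=-(1-\xi_0)\varphi^*r_1.$$

Hence

$$|\varphi^*x|\asymp\theta. \tag{13}$$

*Step 2: the tolerance forces this eigenvalue to be resolved.* By (3), $\varphi^*f=p(\xi_0)\varphi^*x$. Since $\|f\|\le C_1\|A\|\theta$, (13) gives $|p(\xi_0)|\le\frac12$ for small $C_1$. In particular $k\ge1$. Lemma 2.1(b) and (11) now yield

$$\rho_k\ge c\,\theta\,d^{\eta-1}k^{-2}e^{-gk}. \tag{14}$$

*Step 3: the norm minimised by MINRES gives this eigenvalue little weight.* The corresponding unit eigenvector of $\mathbb S$ is $\mathbb L^*\varphi/\|\mathbb L^*\varphi\|$. The component of $b$ along it has modulus

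$$\frac{|\varphi^*x|}{(\varphi^*\mathbb P\varphi)^{1/2}}=|\varphi^*x|\Big(\frac{\xi_0}{\varphi^*B\varphi}\Big)^{1/2}\le C\theta d^{1/2}.$$

For $k\ge m+2$, take the polynomial in the proof of Theorem 3.1 and omit the factor $1-t/\xi_0$. The remaining zeros exceed $\xi_0$ and are bounded away from zero. So this polynomial has modulus at most $1$ at $\xi_0$ and at most $Ce^{-gk}$ on $J$. By (5) and the minimising property,

$$\rho_k\le C\theta\,(e^{-gk}+d^{1/2}). \tag{15}$$

For $k<m+2$ the same estimate follows from $\rho_k\le\|L^{-1}\|\|f\|\le C\theta$.

*Step 4: comparison.* Since $d^{\eta-1}K^{-2}\to\infty$ as $d\to0$, (14) and (15) imply

$$e^{-gk}\le CK^2d^{3/2-\eta}\le d^{3/2-2\eta}$$

for small $d$. This is (12). Inserting it in (15) gives $\rho_k\le C\theta d^{1/2}$. Then (11) gives $\|p\|_J\le Cd^{1/2-\eta}\le\frac12$. $\square$

### 4.3 Growth for problems with continuous spectrum

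Let $Q$ be the orthogonal projector onto $(L^{-1}u_*)^\perp$, and put

$$S_*=QSQ,\qquad h=QL^{-1}x_2.$$

The next theorem replaces (11) by an assumption on the problem alone.

**Theorem 4.1** (Growth of the tuned count). *Assume (H), (D) and $\sigma<\lambda_1$. Suppose the absolutely continuous part of the spectral measure of $h$ for $S_*$ has positive density almost everywhere on $J$. Let $0<\eta<\frac14$. For small parameters and every $x^{(0)}\in\mathcal K_+$, all tuned preconditioners are positive definite, $\omega^{(i)}\asymp1/\theta^{(i)}$, and*

$$\big(\tfrac32-3\eta\big)g^{-1}\log\omega^{(i)}\le k^{(i)}\le\tfrac32g^{-1}\log\omega^{(i)}+C\qquad(i\ge0). \tag{16}$$

*In particular $k^{(i)}$ grows linearly with $i$.*

*Proof.* By (8), (10) and Lemmas 4.1 and 4.2, it suffices to prove (11) on $\mathcal K_+$. Let $p\neq0$ have degree at most $K$. Define $\psi(t)=(t-\alpha)^3(\beta-t)^3$ on $J$ and $\psi=0$ elsewhere, and put $F(t)=\psi(t)(1-t)p(t)$. Applying $\psi(\mathbb S)p(\mathbb S)$ to (4) gives

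$$\|F(\mathbb S)\mathbb L^{-1}r_1\|\le C\|p(\mathbb S)b\|.$$

By (10), $\|R^{-1}-Q\|\le Cd^{1/2}$. Hence $\|\mathbb S-S_*\|\le Cd^{1/2}$ and

$$\mathbb L^{-1}r_1=\theta(\lambda_2-\lambda_1)(h+e),\qquad\|e\|\le C(\varepsilon+d^{1/2}).$$

For self-adjoint $X,Y$ we have $\|F(X)-F(Y)\|\le C\|F\|_{C^2}\|X-Y\|$. This follows from Fourier inversion and $\|e^{\mathrm itX}-e^{\mathrm itY}\|\le|t|\|X-Y\|$, since $\int|t\hat F(t)|\,dt\le C(\|F'\|_{L^2}+\|F''\|_{L^2})$. Markov's inequality gives $\|F\|_{C^2}\le CK^4\|p\|_J$. Therefore

$$\|p(\mathbb S)b\|\ge c\,\theta\big(\|F(S_*)(h+e)\|-CK^4d^{1/2}\|p\|_J\big). \tag{17}$$

Let $\nu$ be the spectral measure of $h$, and identify the cyclic subspace of $h$ with $L^2(\nu)$. The projection of $h+e$ onto it is a function $1+\tilde e$ with $\|\tilde e\|_{L^2(\nu)}\le\|e\|$. Thus

$$\|F(S_*)(h+e)\|^2\ge\int F^2(1+\tilde e)^2\,d\nu.$$

Fix a small $\vartheta>0$. Outside a subset of $J$ of Lebesgue measure at most $\vartheta$, both the density of $\nu$ and $|\psi(t)(1-t)|$ exceed some $c_\vartheta>0$. Among the remaining points, those with $|\tilde e|>\frac12$ have measure at most $4\|e\|^2/c_\vartheta$. This is at most $\vartheta$ for small parameters.

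By Remez's inequality, $|p|>\frac12e^{-CK\sqrt\vartheta}\|p\|_J$ on a subset of $J$ of measure greater than $3\vartheta$. So all these lower bounds hold together on a set of measure at least $\vartheta$, and

$$\|F(S_*)(h+e)\|\ge c'_\vartheta\,e^{-CK\sqrt\vartheta}\|p\|_J.$$

Choose $\vartheta$, before $\varepsilon$, so that $2C\sqrt\vartheta/g\le\eta/2$. The right hand side is then at least $c'_\vartheta d^{\eta/2}\|p\|_J$, and (17) implies (11) for small $d$. $\square$

By (8), the standard preconditioner needs at most $g^{-1}\log(1/\theta)+C$ iterations. Under the assumptions of Theorem 4.1, a tuned solve is therefore asymptotically at least $\frac32-3\eta$ times as expensive as an untuned solve at the same outer error.

The denominator need not vanish exactly for (16) to hold.

**Corollary 4.2.** *In Theorem 4.1, keep $P$ and replace $A,\sigma$ by $A+\zeta I,\sigma+\zeta$, where $0<\zeta\le\theta_0$. Then the denominator at $x_1$ equals $\zeta$, and for small parameters (16) holds with $\omega^{(i)}\asymp1/(\zeta+\theta^{(i)})$, uniformly in $\zeta$.*

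*Proof.* The eigenvectors and $B,S,r,r_1$ are unchanged, so (H) and Lemma 4.1(b) still hold. The vector $u$ increases by $\zeta x$, and $d$ increases by $\zeta$. Hence $d\asymp\zeta+\theta$, and (10) holds with the original $u_*$. The proofs of Lemma 4.2 and Theorem 4.1 use the degeneracy only through (10). They apply with $\lambda_j+\zeta$ in place of $\lambda_j$. $\square$

In this case the count levels off, but the height of the plateau still has the constant $\frac32$.

### 4.4 Examples

**Example 4.1** (One dropped entry). For a small $s>0$ let

$$A_0=\begin{pmatrix}3&s&0&s\\ s&1&s&0\\ 0&s&3&-s\\ s&0&-s&2\end{pmatrix}.$$

Let $T$ be the half-infinite tridiagonal matrix with diagonal $6$ and off-diagonal $1$, whose spectrum is $[4,8]$. Put

$$A=(A_0\oplus T)+s(e_4e_5^*+e_5e_4^*).$$

The incomplete Cholesky factorisation without fill drops only the entry in position $(4,2)$, and

$$E=-\tfrac13s^2(e_2e_4^*+e_4e_2^*). \tag{18}$$

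For small $s$, $A$ has simple eigenvalues near $1$ and $2$, with eigenvectors near $e_2$ and $\pm e_4$. The rest of its spectrum exceeds $\frac52$. The space spanned by $e_2$ and $e_1+e_3$ is invariant and contains $x_1$. So the fourth entry of $x_1$ vanishes by symmetry, and $u_*$ is a nonzero multiple of $e_4$. This gives (D) for $\sigma$ near $\lambda_1$.

On vectors whose first four entries vanish, the Rayleigh quotient of $(B,P)$ lies in

$$J=[1-\sigma/4,\ 1-\sigma/8]. \tag{19}$$

Hence (H) holds with $m=8$ for $\sigma$ near $\lambda_1$.

To check the spectral measure, let $A'$ be the compression of $A$ to $e_4^\perp$, and $x_2'$ the projection of $x_2$ onto that space. By (18), the forms of $P$ and $A$ agree on $e_4^\perp$. So $U=L^*(A')^{-1/2}$ maps $e_4^\perp$ unitarily onto the range of $Q$, and

$$U^*S_*U=I-\sigma(A')^{-1},\qquad U^*h=(A')^{-1/2}x_2'.$$

Now $T$ is a direct summand of $A'$, and the corresponding part of $x_2'$ is a nonzero multiple of $(T-\lambda_2I)^{-1}e_5$. The spectral measure of $e_5$ for $T$ is the semicircle measure on $[4,8]$. The required density is therefore positive inside $J$, and Theorem 4.1 applies for every $\sigma<\lambda_1$ close enough to $\lambda_1$.

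We now use the same block to obtain finite matrices on which the two preconditioners exchange their usual roles. Let $1/\mu_1,\dots,1/\mu_n$ be the zeros of the Chebyshev polynomial of degree $n$ for $[\frac18,\frac14]$, and set

$$A=A_0\oplus\operatorname{diag}(\mu_1,\dots,\mu_n). \tag{20}$$

Let $P$ be its incomplete Cholesky factorisation without fill. Then (18) holds again. For $\sigma$ near $\lambda_1$ so do (D) and (H), with $m=4$ and the interval (19).

**Theorem 4.2** (Growth caused by tuning). *Let $s>0$ be sufficiently small and $0<\eta<\frac14$. There are $\sigma<\lambda_1$ and $C_1,\theta_0,C>0$, independent of $n$, with the following property. For each matrix (20) there is a nonempty open set of unit starting vectors, with $\theta_0/2<\theta^{(0)}<\theta_0$, for which Algorithm 2.1 converges linearly with either preconditioner, and:*

*(a) with the standard preconditioner, $k^{(i)}\le C$ for all $i$;*

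*(b) all tuned preconditioners are positive definite, $\omega^{(i)}\asymp1/\theta^{(i)}$, and (16) holds as long as $C\log(1/\theta^{(i)})\le n$.*

*Consequently, for small $tol$ and $n\ge C\log(1/tol)$, reaching $\theta^{(i)}\le tol$ costs $O(\log(1/tol))$ inner iterations without tuning and $\Theta(\log^2(1/tol))$ with tuning.*

*Proof.* We may assume $\lambda_2-\lambda_1\ge\frac12$. Choose $\delta$ so small that

$$(4\delta)^{1+\eta/2}\le\delta/32, \tag{21}$$

and then take small parameters. Denote the last $n$ entries of $x$ by $\chi_1,\dots,\chi_n$. Consider the vectors in $\mathcal K_+$ which satisfy

$$|\chi_j|>\theta^{1+\eta/2}/\sqrt n\qquad(j=1,\dots,n). \tag{22}$$

For small $\theta_0$ they include a nonempty open set with $\theta_0/2<\theta<\theta_0$. Lemma 4.1 gives linear convergence, positive definiteness and $\omega^{(i)}\asymp1/\theta^{(i)}$.

(a) The matrix $S$ is block diagonal. Let $\pi$ be the characteristic polynomial of its leading $4\times4$ block, scaled so that $\pi(0)=1$. The part of $L^{-1}x$ in the other block has norm at most $\theta$. So the polynomial $\pi q_{k-4}$ gives $\rho_k\le C\theta e^{-gk}$. Since $\tau\asymp\theta$, the count is bounded.

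(b) Both $u$ and $v$ lie in the leading block, so $\mathbb S$ is block diagonal too. Its second block has the eigenvalues $t_j=1-\sigma/\mu_j$, which are the Chebyshev zeros for $J$. The restriction on $n$ ensures $K\le n-1$. For $\deg p\le K$, Gauss–Chebyshev quadrature is then exact for $p^2$. By (22) and Lemma 2.1(c),

$$\|p(\mathbb S)b\|^2\ge\sum_{j=1}^n\frac{p(t_j)^2\chi_j^2}{\mu_j}\ge\frac{\theta^{2+\eta}}{8(2K+1)}\|p\|_J^2 .$$

Since $d\asymp\theta$, this implies (11) for small $\theta_0$. Lemma 4.2 and (8) give (16) at this step.

It remains to show that the next iterate satisfies (22). By (8), $k\le K$ for small $\theta_0$. So the MINRES polynomial has $\|p\|_J\le\frac12$, by Lemma 4.2. Also $\|y\|\le2/\delta$. The new entries therefore satisfy

$$|\chi_j'|=\frac{|1-p(t_j)|\,|\chi_j|}{(\mu_j-\sigma)\|y\|}\ge\frac{\delta}{32}|\chi_j|.$$

By (9), $\theta'\le4\delta\theta$, so (21) shows that (22) is preserved. Induction proves (b), and summation using (9) gives the totals. $\square$

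**Remark 4.1.** The growth can be prevented by a device familiar from the symmetric rank-one update. Scale $P$ so that $E$ is positive semidefinite, which leaves $g$ unchanged. If $d=0$, then $u=0$ and no update is needed. Otherwise $u^*P^{-1}u\le\|L^{-1}EL^{-*}\|\,d$, so $1\le\omega\le\|L^{-1}AL^{-*}\|$, and (8) gives a bounded count under (H). Our lower bounds also make no claim about the rank-two tunings mentioned in [7].

## 5 Inexact Rayleigh quotient iteration

We now take $\sigma=x^*Ax$ and ask how much tuning saves when $\omega$ is harmless. For the smallest eigenvalue, $\delta\asymp\theta^2$. With a decreasing tolerance, the leading terms of (6) and (7) are then $3g^{-1}\log(1/\theta)$ and $2g^{-1}\log(1/\theta)$. We show that both are attained on one problem. We include the method of Simoncini & Eldén [10], which keeps the standard preconditioner and replaces the right hand side of (1) by $Px$.

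**Example 5.1** (A tridiagonal model problem). Let $A$ be the half-infinite tridiagonal matrix with diagonal $(2,4,4,\dots)$ and off-diagonal $-1$. Let $P$ be its diagonal and $L=P^{1/2}$. Then

$$\lambda_1=\tfrac32,\qquad x_1=\tfrac{\sqrt3}{2}\big(1,\tfrac12,\tfrac14,\dots\big)^T.$$

Since $A$ is a negative rank-one change of a Toeplitz matrix with spectrum $[2,6]$, the rest of its spectrum lies in $[2,6]$. Restricting the form of $S$ to $e_1^\perp$ shows that (H) holds for $\sigma$ near $\lambda_1$, with

$$m=2,\qquad J=\big[\tfrac{2-\sigma}4,\tfrac{6-\sigma}4\big],\qquad g=\log2+O(\delta).$$

At $x_1$ we have $d=-1$ and $u^*P^{-1}u=\frac{31}{64}$, so $\omega=\frac{33}{64}$. The tuned preconditioner is therefore positive definite near $x_1$.

**Theorem 5.1** (Total cost). *In Example 5.1, let $C_1$ be sufficiently small, and let $x^{(0)}$ be finitely supported and sufficiently close to $x_1$. Use Rayleigh quotient shifts. Let $N_i$ be the total number of inner iterations used to compute $x^{(i)}$, and put $\ell_i=\log_2(1/\theta^{(i)})$. Then, as $i\to\infty$:*

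*(a) $N_i=\ell_i+O(\log\ell_i)$ for the tuned preconditioner, with a decreasing tolerance or a fixed tolerance $0<\tau\le\frac12$;*

*(b) $N_i=\ell_i+O(\log\ell_i)$ for the method of Simoncini & Eldén with a fixed tolerance $0<\tau\le\frac12$;*

*(c) $N_i=\frac32\ell_i+O(\log^2\ell_i)$ for the standard preconditioner with a decreasing tolerance.*

*Proof.* We begin with the support argument known from complexity theory [8]. Suppose $x$ is supported on the first $n$ coordinates. Then $u$ is supported on the first $n+1$. Since $\mathbb P^{-1}$ is diagonal beyond these, (3) shows that $k$ inner iterations give a vector supported on the first $n+k$. The same holds for the other two methods. A vector supported on the first $n$ coordinates has $\theta\ge2^{-n}$. Hence, for all three methods,

$$N_i\ge\ell_i-C. \tag{23}$$

In particular $\theta^{(i)}$ never vanishes.

(a), (b) In these cases $|x_1^*y|\ge c/\delta$, and the part of $y$ orthogonal to $x_1$ has norm at most $C\tau$. Here $C$ may depend on $C_1$ or on the fixed tolerance. So $\theta'\le C\delta\tau\le C\theta^2$, and $i=O(\log\ell_i)$.

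For the method of [10] the right hand side is $b=L^*x$, and $Sb=L^{-1}r$. Thus $\|\Pi b\|\le C\theta$, and the proof of (7) applies with $R=I$. Since $\delta\log(1/\theta)$ is bounded, both methods satisfy

$$k^{(i)}\le\log_2\frac{\theta}{\delta\tau}+C\le\ell_{i+1}-\ell_i+C.$$

Summing and using (23) proves (a) and (b).

(c) For small $C_1$ we have $\|f\|\le\theta/2$. Hence $\theta'\asymp\delta\theta\asymp\theta^3$, that is, $\ell_{i+1}=3\ell_i+O(1)$. By (6), $k=k^{(i)}\le3\ell_i+C$. We prove a matching lower bound.

Since $\sigma>\lambda_1$ and $B\ge-\delta I$, there are $\xi\in[-\delta/2,0)$ and a unit vector $\varphi$ with $B\varphi=\xi P\varphi$. Then $\|(A-\lambda_1I)\varphi\|\le C\delta$, so $\varphi=\pm x_1+O(\delta)$. From $\varphi^*f=p(\xi)\varphi^*x$ we get $|p(\xi)|\le\frac12$. Lemma 2.1(b) gives

$$\|p\|_J\ge c\,2^{-k}k^{-2}\delta^{-1}. \tag{24}$$

Next, $P=4I-2e_1e_1^*$ and $SL^*x_1=-\delta L^{-1}x_1$ imply

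$$(4S+\delta I)L^{-1}x_1=\sqrt{3/2}\;Se_1.$$

Let $\Pi$ be the spectral projector of $S$ for $J$. Since $b=\pm L^{-1}x_1+O(\theta)$,

$$C\rho_k\ge\|\Pi p(S)(4S+\delta I)b\|\ge c\|\Pi p(S)e_1\|-C\theta\|p\|_J. \tag{25}$$

Deleting the first row and column of $S=(s_{jl})$ leaves a tridiagonal Toeplitz matrix with spectrum $J$. So, for nonreal $t$,

$$e_1^*(S-tI)^{-1}e_1=\big(s_{11}-t-s_{12}^2m_0(t)\big)^{-1},$$

where $m_0$ is the Stieltjes transform of the semicircle measure on $J$. The expression in brackets is bounded near $J$. Taking imaginary parts shows that the spectral measure of $e_1$ dominates a fixed multiple of the semicircle measure.

By Lemma 2.1(c), $\|\Pi p(S)e_1\|\ge ck^{-3/2}\|p\|_J$. As $k=O(\log(1/\theta))$, the last term of (25) can be absorbed. With (24) and $\rho_k\le C\theta$ we obtain

$$C\theta\ge c\,2^{-k}k^{-7/2}\delta^{-1}.$$

Thus $k^{(i)}=3\ell_i+O(\log\ell_i)=\ell_{i+1}+O(\log\ell_i)$. Finally $\ell_1+\dots+\ell_i=\frac32\ell_i+O(i)$, which proves (c). $\square$

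**Remark 5.1.** The argument for (23) applies to any method that builds its iterates from $x^{(0)}$ by linear combinations, diagonal scalings and $N_i$ products with $A$. On this problem, no other tuning formula made from these operations can improve the leading term. The cubic outer convergence of the tuned method also brings no leading-order saving over the method of [10].

## 6 Conclusions

Under (H), a large rank-one tuning update enters the inner iteration bound through the term $\frac32g^{-1}\log\omega$, and the constant is sharp. One unit of it pays for the eigenvalue of order $1/\omega$ that tuning creates. The remaining half arises because MINRES minimises a norm in which this eigenvalue is hard to see.

When the denominator of the update vanishes at the eigenvector, as symmetry can force it to, tuning can turn a bounded inner count into a linearly growing one. It can also lose definiteness at every second step. A small factorisation error prevents neither effect, whereas the scaling in Remark 4.1 prevents both.

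For Rayleigh quotient shifts with a decreasing tolerance, the cost ratio $3:2$ suggested by the upper bounds is attained on a model problem, so no larger saving can be guaranteed in general. Individual problems may give other ratios, and rounding errors have not been considered.
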